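# THE PRICE OF DECLARED GEOMETRY: A TIGHT BOUND FOR GAUSSIAN BOTTLENECKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bottleneck whose reference and readout are fixed before training turns the label posterior into a code by a rule that is the same for every data distribution. We determine what this costs when the code is Gaussian. For $K\ge16$ classes and a weight $\lambda\in(0,1]$, we compare the population objective $I(X;Y|Z)+\lambda I(X;Z)$ with its unrestricted optimum, allowing one extra nat of rate. The best worst-case ratio is $\Theta(\min\{1/\lambda,\ \log K/\log\log K\})$. It is attained by adding white noise to a multiple of the square root of the label posterior, and the guarantee is stable when the posterior is estimated. The matching lower bound holds on balanced classes, in every latent dimension, and for arbitrary posterior-dependent means and nonsingular full covariances. In contrast, the conditional-expectation anchor, which is the strong-regularization limit of the Geometric Prior Bottleneck, can lose a factor of order $K/\log K$ once $\lambda\le K^{-4}$, even when its anchors are fitted to the distribution.

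## 1 INTRODUCTION

A compressed representation can be fitted to the data distribution, or its form can be chosen in advance. The Information Bottleneck (IB) takes the first route (Tishby et al., 2000). Its optimal encoder needs only the label posterior $\eta(x)=\mathbb P(Y=\cdot\mid X=x)$ (Harremoës & Tishby, 2007; Armstrong, 2026), but the channel applied to that posterior depends on the whole distribution and on the compression weight. Variational IB and the Conditional Entropy Bottleneck (CEB) search for it among Gaussian encoders (Alemi et al., 2017; Fischer, 2020).

The Geometric Prior Bottleneck (GPB) takes the second route (Anonymous, 2027). It declares a geometry of class anchors and ties the readout to them. Its authors give conditions under which this excludes collapse and keeps the mean readout Bayes-optimal, and they show that strong regularization selects the conditional expectation of the anchors. They name data-adaptive anchors as the main direction left open.

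Yet these guarantees concern the encoder mean, whereas compression is a property of the sampled code. They do not say whether that code trades input information against label information nearly as well as the IB optimum. We call the worst-case ratio between the two the *price* of an encoder. We ask how small the price of a declared Gaussian encoder can be, and which geometry attains it.

Our contributions, for the objective and the one-nat allowance of Eqs. (1)–(2), are:

(i) A lower bound polynomial in $\min\{K,1/\lambda\}$ for conditional-expectation anchors with additive noise, which holds even when the anchors are data-adaptive (Theorem 2.1).

(ii) A closed-form square-root geometry with price $O(\log K/\log\log K)$ for every distribution and every weight, with a version for estimated posteriors (Theorem 2.2).

(iii) A lower bound for all declared nonsingular Gaussian encoders, which determines their optimal price up to universal constants for all $K\ge16$ and $\lambda\in(0,1]$ (Theorem 2.3).

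Proofs are in Appendix A.2, and related work is discussed in Appendix A.3.

## 2 METHOD

### 2.1 LIMITATIONS OF CONDITIONAL-EXPECTATION ANCHORS

A *source* is a joint law of an input $X$ and a label $Y\in[K]$. It is *balanced* if $Y$ is uniform. Throughout, $K\ge16$, $\lambda\in(0,1]$, logarithms are natural, and $\Gamma=\log K/\log\log K$. For a representation $Y-X-Z$, put

$$J(Z)=I(X;Y|Z)+\lambda I(X;Z),\qquad J^\star=\inf_Z J(Z), \tag{1}$$

where the infimum is over all channels. The first term is the excess log-loss of the best readout of $Z$. For $\lambda<1$ and $\beta=\lambda/(1-\lambda)$, the idealized CEB objective $H(Y|Z)+\beta I(X;Z|Y)$ equals $(1+\beta)J(Z)$ plus a constant of the source.

A *declared encoder* is a kernel $\eta\mapsto q_\eta$ on the probability simplex, used as $Z\sim q_{\eta(X)}$. It may depend on $K$ and $\lambda$, but not on the source. It is *Gaussian* if every $q_\eta$ is a nonsingular Gaussian on a common $\mathbb R^d$. Its price is

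$$\sup_{\text{sources}}\ \frac{J(Z)}{J^\star+\lambda}. \tag{2}$$

The added $\lambda$ is the cost of one nat of rate. Since $I(X;Y|Z)+I(X;Z)\ge I(X;Y)$, we always have

$$J^\star\ge\lambda I(X;Y). \tag{3}$$

The allowance therefore changes the ratio by at most a factor of two when $I(X;Y)\ge1$.

Fixing the reference and the readout produces a declared encoder, because the population objective conditional on $x$ then depends on $x$ only through $\eta(x)$. In particular, the pointwise optimum of GPB with a fixed frame is a declared Gaussian encoder, for every anchor scale and training weight and with learned covariance.

The strong-regularization limit of GPB is $\sum_k\eta_k(X)m_k$ plus white noise, where $m_k$ are the anchors. In this limit the anchors control the rate. They cannot always control it well.

**Theorem 2.1 (Fitted anchors pay a polynomial price).** *Suppose $n=\lfloor\min\{K/2,\lambda^{-1/4}\}\rfloor\ge2$. There is a balanced source with the following property. For all anchors $m_1,\dots,m_K$ in any dimension, and every noise vector $N$ independent of $(X,Y)$, the code $Z=\sum_k\eta_k(X)m_k+N$ satisfies*

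$$J(Z)\ \ge\ \frac{n\log2}{8+\log(2n)}\,(J^\star+\lambda).$$

The anchors are chosen after the source. For $\lambda\le K^{-4}$ the factor is of order $K/\log K$. The obstruction is linearity. A small change in a class probability matters little when that probability is large and much more when it is near zero, while a linear code resolves both equally.

### 2.2 DECLARING A SQUARE-ROOT GEOMETRY

We keep the orthogonal anchors $ae_1,\dots,ae_K$ and place ambiguous inputs on the sphere through them:

$$Z=a\sqrt{\eta(X)}+N,\qquad N\sim\mathcal N(0,I_K),\qquad a^2=\frac{\sqrt{\log K}}{\lambda}. \tag{4}$$

The square root is coordinatewise. The mean determines $\eta(X)$, and its nearest anchor is a Bayes class. It is also the population minimizer over $\mu\ge0$ of the supervised loss $\|\mu\|^2/a^2-\log\mu_Y^2$. Only the scalar $a$ depends on $\lambda$.

**Theorem 2.2 (Near-optimality on every source).** *There is a universal constant $C$ such that the following hold for every source.*

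(a) Exact posterior. *The code of Eq. (4) satisfies $J(Z)\le C\,\Gamma\,(J^\star+\lambda)$.*

(b) Estimated posterior. *If $\hat\eta$ has excess cross-entropy $\mathbb E\,\mathrm{KL}(\eta(X)\|\hat\eta(X))\le\varepsilon$ with $\varepsilon\in(0,1]$, then $\hat Z=a\sqrt{\hat\eta(X)}+N$ satisfies*

$$J(\hat Z)\le C\,\Gamma\,\big(J^\star+\lambda+\varepsilon\log(K/\varepsilon)\big).$$

Thus one classifier, trained without a bottleneck, supplies a code with this guarantee at every weight. No assumption is made on the class probabilities or on the input space.

### 2.3 WHAT A DECLARED GAUSSIAN ENCODER CAN ACHIEVE

One could try to improve on Eq. (4) with more latent dimensions, input-dependent correlated noise, or a discontinuous mean that hashes the posterior. For $\lambda\le1/\Gamma$, none of these improves the price by more than a constant factor.

**Theorem 2.3 (The price of declared Gaussian geometry).** *There is a universal $c>0$ such that, for every declared Gaussian encoder, some balanced source with finitely many inputs has*

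$$J(Z)\ \ge\ c\,\min\{1/\lambda,\ \Gamma\}\,(J^\star+\lambda).$$

*Consequently, the optimal price among declared Gaussian encoders is*

$$\Theta\Big(\min\Big\{\frac1\lambda,\ \frac{\log K}{\log\log K}\Big\}\Big),$$

*uniformly in $K\ge16$ and $\lambda\in(0,1]$.*

The upper bound $\Gamma$ is Theorem 2.2. The upper bound $1/\lambda$ is attained at $a=0$, by Eq. (3). The loss is a cost of declaring: on a finite source, a Gaussian encoder with a fitted nonlinear mean comes arbitrarily close to $3(J^\star+\lambda)$ or does better (Appendix A.2.4).

The lower bound uses posteriors spread over the graphs of functions $f:[n]\to[n]$. An encoder with a small price can retain only $(\log K)^{O(1)}$ nats about a random $f$. We show that its Gaussians then group into large families, each centered on a single Gaussian. Within each family we find clusters of inputs that the encoder cannot tell apart. Naming the cluster costs at most $\log K$ nats and leaves only $O(\log\log K)$ nats of label information, while the encoder misses a constant fraction of $\log K$.

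## 3 CONCLUSION AND LIMITATIONS

**Conclusion.** In the sense of Eq. (2), the optimal price of declaring a Gaussian bottleneck is of order $\min\{1/\lambda,\log K/\log\log K\}$. A square-root mean with white noise attains it. Averaging anchors can be polynomially worse, even after they are fitted to the data.

**Limitations.** The bounds are worst-case, and the constants are not optimized. We report no experiments. Ratios refer to the nonnegative objective of Eq. (1), with true mutual information and the best readout. They do not bound a variational KL certificate or give a multiplicative guarantee for $I(Y;Z)-\lambda I(X;Z)$. Theorem 2.1 covers the strong-regularization limit of GPB, and we do not claim that its exponent is sharp. At finite training weight, fixed-frame GPB is covered only by Theorem 2.3, whose proof uses Gaussianity.

## REFERENCES

A. Adler, J. Tang, and Y. Polyanskiy. Efficient representation of large-alphabet probability distributions. *IEEE J. Sel. Areas Inf. Theory*, 2022.

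A. Alemi, I. Fischer, J. Dillon, and K. Murphy. Deep variational information bottleneck. *ICLR*, 2017.

Anonymous. Declared geometry: A geometric prior bottleneck. Under review at ICLR, 2027.

F. Anscombe. The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 1948.

J. Armstrong. Source-side sufficiency for the information bottleneck: Exact reduction and finite-block equivalence. arXiv:2604.26744, 2026.

A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021.

K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. *COLT*, 2008.

G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 2005.

F. Cicalese, E. Laber, and L. Murtinho. New results on information theoretic clustering. *ICML*, 2019.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

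R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

I. Fischer. The conditional entropy bottleneck. *Entropy*, 2020.

S. Guha, P. Indyk, and A. McGregor. Sketching information divergences. *Machine Learning*, 2008.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

P. Harremoës and N. Tishby. The information bottleneck revisited or how to choose a good distortion measure. *ISIT*, 2007.

A. Kolchinsky and B. Tracey. Estimating mixture entropy with pairwise distances. *Entropy*, 2017.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

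R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

H. Tavakoli and B. Bose. What should an information bottleneck encoder learn? Separating representation learning from rate control. arXiv:2610.36255, 2026.

N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.

R. Zamir and M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory*, 1992.

## A APPENDIX

### A.1 NOTATION AND STANDARD FACTS

Write $\ell=\log K$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. Matrix norms and inner products are Frobenius. Let $\Phi(x,y)=x\log(x/y)-x+y$. Checking the limits $x/y\to0,1,\infty$ gives

$$\Phi(x,y)\asymp(\sqrt x-\sqrt y)^2\big(1+\log_+(x/y)\big). \tag{5}$$

For any representation $V$, the quantity $I(X;Y|V)$ is the minimum of $\mathbb E\sum_k\Phi(\eta_k,c_k(V))$ over $c\ge0$, attained at $c=\mathbb E[\eta|V]$.

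Let $\psi\ge0$ have $m=\mathbb E\psi$ and $p=\mathbb E\psi^2$. Apply Jensen's inequality to $-2\log(\sqrt p/\psi)$ under the law with density $\psi^2/p$. This gives

$$\mathbb E\,\Phi(\psi^2,p)\ \ge\ p\log(p/m^2)\ \ge\ p-m^2. \tag{6}$$

Data processing gives, for every event $E$,

$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\log2. \tag{7}$$

We use two published results.

*I-MMSE (Guo et al., 2005).* If $\psi$ is a bounded random vector, $\omega$ is an independent standard Brownian motion, and $W_s=s\psi+\omega_s$, then $I(\psi;W_t)=\frac12\int_0^t\mathbb E\|\psi-\mathbb E[\psi|W_s]\|^2ds$.

*Transportation (Marton, 1986).* If $P$ is a product law on $n$ coordinates and $P(A)>0$, then $P$ and $P(\cdot|A)$ have a coupling in which the expected fraction of differing coordinates is at most $\sqrt{\log(1/P(A))/(2n)}$.

**Lemma A.1 (Balancing).** *Consider a source whose class probabilities $\pi_k$ are at most $4/K$, and denote its objective by $J_\circ$. Adding one input gives a balanced source on which, for every encoder,*

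$$\frac{J(Z)}{J^\star+\lambda}\ge\frac{J_\circ(Z)}{J_\circ^\star+7\lambda}.$$

*Proof.* Use the given source with probability $1/4$. Otherwise use a new input with posterior $\frac43(1/K-\pi_k/4)$. Conditioning on this choice, which is a function of $X$, gives $J(Z)\ge J_\circ(Z)/4$. Revealing the choice in the representation gives $J^\star\le J_\circ^\star/4+\lambda\log2$. □

### A.2 PROOFS

#### A.2.1 Proof of Theorem 2.1

Put $\sigma=\sqrt\lambda/n$ and $w=(1-\sigma)/(n-1)\ge\sigma$. The labels are $(i,b)\in[n]\times\{0,1\}$. The input $X=(v,\xi)$ is uniform on $[n]\times\{0,1\}^n$, with posterior

$$\eta(v,\xi)=c_v+\sigma\sum_{i=1}^ne_{(i,\xi_i)}.$$

Here $c_v$ gives mass $(w-\sigma)/2$ to each label with $i\ne v$, and zero to the other two. Split each label uniformly into $\lfloor K/2n\rfloor$ copies. This changes no information quantity, replaces each anchor by an average of anchors, and makes every class probability at most $2/K$.

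*The optimum.* The representation $U=(v,\xi_v)$ has rate $\log(2n)$. Bounding KL by $\chi^2$ within each pair $i\neq v$ gives

$$I(X;Y|U)\le(1-\sigma)(\sigma/w)^2\le\sigma^2n^2=\lambda.$$

Hence $J_\circ^\star\le\lambda(1+\log(2n))$.

*The linear code.* Given $v$, the code $Z$ is a known translate of $Z'=\sigma\sum_im_{(i,\xi_i)}+N$. The pair $(\xi,Z')$ is independent of $v$. Let $R=I(\xi;Z')\le n\log2$, so that $I(X;Z)\ge R$. With probability $\sigma$, independently of $(X,Z)$, the label lies in pair $v$ and reveals $\xi_v$. Therefore

$$I(X;Y|Z)\ge I(X;Y|Z,v)\ge\frac\sigma n\sum_{i}H(\xi_i|Z')\ge\frac\sigma n(n\log2-R).$$

Since $n\le\lambda^{-1/4}$, we have $\sigma/n\ge\lambda$, and so $J_\circ(Z)\ge\lambda n\log2$. Lemma A.1 completes the proof. □

#### A.2.2 Proof of Theorem 2.2

**Part (a).** Fix any representation $U$, and put $R=I(X;U)<\infty$ and $D=I(X;Y|U)$. Let $\psi=\sqrt{\eta(X)}$, $t=a^2$, and $W_s=s\psi+\omega_s$, with $\omega$ independent of $(X,Y,U)$. Then $W_t$ is a rescaling of $Z$.

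*Rate.* Eq. (6) gives $\mathbb E\|\psi-\mathbb E[\psi|U]\|^2\le D$. By I-MMSE conditional on $U$,

$$\lambda I(X;W_t)\le\lambda R+\lambda I(X;W_t|U)\le\lambda R+\tfrac12\sqrt\ell\,D. \tag{8}$$

*Choice of a noise level.* Subtracting the conditional I-MMSE identity from the unconditional one gives

$$R\ge I(U;W_t)=\tfrac12\int_0^t\mathbb E\big\|\mathbb E[\psi|U,W_s]-\mathbb E[\psi|W_s]\big\|^2ds.$$

Choose $s\in[t/2,t]$ at which the integrand, denoted $\Delta$, is at most $4R/t=4\lambda R/\sqrt\ell$. Write $W=W_s$, which is a garbling of $W_t$.

We now suppress the coordinate index, and $\sum$ runs over the $K$ coordinates. Let $m,p$ be the conditional means of $\psi,\psi^2$ given $W$, and let $m',p'$ be those given $(U,W)$. Since $I(X;Y|U,W)\le D$, the chain rule and Eq. (6) give

$$I(X;Y|W_t)\le D+\mathbb E\sum\Phi(p',p),\qquad \mathbb E\sum(p'-m'^2)\le\mathbb E\sum p'\log\frac{p'}{m'^2}\le D. \tag{9}$$

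Also $\mathbb E\sum(p-m^2)\le D+\Delta$. Put $H=8\ell^{1/4}$.

*Coordinates with $p'\le Hp$.* We have

$$(\sqrt{p'}-\sqrt p)^2\le3\big[(p'-m'^2)+(m'-m)^2+(p-m^2)\big].$$

By Eq. (5), these coordinates contribute $O((D+\Delta)\log\ell)$ to $\mathbb E\sum\Phi(p',p)$.

*Coordinates with $p'>Hp$.* If $m'^2\ge4p'/H$, then $m\le\sqrt p\le m'/2$, and so $p'\le H(m'-m)^2$. Otherwise $\log(p'/m'^2)\ge\log(H/4)$. Eq. (9) now gives

$$\mathbb E\sum p'\mathbf 1\{p'>Hp\}\le H\Delta+\frac{4D}{\log\ell}. \tag{10}$$

On these coordinates, $\Phi(p',p)\le4\ell p'+p'\log_+\big(p'/(K^4p)\big)$.

*The remaining tail.* Let $E=\{\psi^2>K^4p\}$, so that $\mathbb P(E)\le K^{-4}$. Jensen's inequality, followed by splitting the logarithm, gives

$$\mathbb E\,p'\log_+\frac{p'}{K^4p}\le\mathbb E\big[\psi^2\log_+(s\psi^2)\mathbf 1_E\big]+\mathbb E\,p\log_+\frac1{sK^4p}.$$

The second term is at most $1/(sK^4)$. On $E$ we have $\psi\le2(\psi-m)$. Moreover $\|\psi-m\|_{L^4}\le2\|\psi-W/s\|_{L^4}\lesssim s^{-1/2}$. By $\log_+x\le\sqrt x$ and Hölder's inequality, the first term is

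$$\lesssim\sqrt s\cdot s^{-3/2}\,\mathbb P(E)^{1/4}\le\frac1{sK}.$$

Summed over coordinates, the tail is $O(1/s)=O(\lambda)$.

Combining the three estimates,

$$I(X;Y|Z)\lesssim(D+\Delta)\log\ell+\ell^{5/4}\Delta+\frac{\ell}{\log\ell}D+\lambda\lesssim\Gamma(D+\lambda R+\lambda).$$

Add Eq. (8) and take the infimum over $U$.

**Part (b).** Let $\hat Y$ be drawn from $\hat\eta(X)$. The hypothesis implies $\mathbb E\|\sqrt\eta-\sqrt{\hat\eta}\|^2\le\varepsilon$. We claim that, for every channel from $X$ to $V$,

$$I(X;Y|V)\lesssim I(X;\hat Y|V)+\varepsilon\log(K/\varepsilon). \tag{11}$$

In each coordinate use $c=\mathbb E[\hat\eta|V]+\varepsilon/K$. If $|\sqrt\eta-\sqrt{\hat\eta}|\le|\sqrt\eta-\sqrt c|/2$, then Eq. (5) gives $\Phi(\eta,c)\lesssim\Phi(\hat\eta,c)$. Otherwise it gives $\Phi(\eta,c)\lesssim(\sqrt\eta-\sqrt{\hat\eta})^2\log(K/\varepsilon)$. Finally, $\Phi(\hat\eta,c)\le\Phi(\hat\eta,\mathbb E[\hat\eta|V])+\varepsilon/K$. This proves Eq. (11), and the same proof applies with $Y$ and $\hat Y$ exchanged.

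Apply part (a) to the source $(X,\hat Y)$. Transfer the objective of $\hat Z$ by Eq. (11), and transfer the optimum by the exchanged inequality. □

#### A.2.3 Proof of Theorem 2.3

The first lemma replaces an arbitrary reference by a Gaussian one on a large subfamily, with no dependence on dimension. Write $q_f=\mathcal N(\mu_f,\Sigma_f)$ and $S_f=\Sigma_f+\mu_f\mu_f^\top$.

**Lemma A.2 (A Gaussian center).** *Let $(q_f)_{f\in A}$ be a finite family of nonsingular Gaussians. Suppose that $\mathrm{KL}(q_f\|\nu)\le\Lambda$ for all $f\in A$, for some law $\nu$ and some $\Lambda\ge2$. Then there are a Gaussian $r$ and a subset $A'$ with $|A'|\ge e^{-O(\Lambda^3)}|A|$ such that $\mathrm{KL}(q_f\|r)=O(\Lambda^3)$ on $A'$.*

*Proof.* If $f$ is uniform on any subset of $A$ and $Z\sim q_f$, then $I(f;Z)\le\Lambda$.

*A first center.* Apply Eq. (6) to $\sqrt{q_f(z)}$, integrate over $z$, and use the log-sum inequality. For independent uniform $f,f'$ this gives

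$$\mathbb E\int\sqrt{q_fq_{f'}}\ge e^{-\Lambda}.$$

Hence, for some $f_0$, at least a fraction $e^{-\Lambda}/2$ of the indices have $\int\sqrt{q_fq_{f_0}}\ge e^{-\Lambda}/2$. Keep these indices, and choose affine coordinates with $q_{f_0}=\mathcal N(0,I)$. If $x_i$ are the eigenvalues of $\Sigma_f$, the Gaussian affinity formula reads

$$\tfrac14\mu_f^\top(I+\Sigma_f)^{-1}\mu_f+\tfrac12\sum_i\log\frac{1+x_i}{2\sqrt{x_i}}\le\Lambda+1.$$

Put $V_f=(\Sigma_f-2I)_++\mu_f\mu_f^\top$. Both $\min(x,2)-1-\log x$ and $\log\max(1,x-1)$ are at most a constant times $\log\frac{1+x}{2\sqrt x}$. Also $\max(1,x-1)\ge(1+x)/3$. Therefore

$$\sum_i\big(\min(x_i,2)-1-\log x_i\big)\lesssim\Lambda,\qquad\log\det(I+V_f)\lesssim\Lambda. \tag{12}$$

*Absorbing large directions.* The matrices $V_f$ may still have exponentially large eigenvalues. We enlarge a matrix $G$, initially $I$, and track the potentials

$$\Pi_f=\log\det(I+G^{-1/2}V_fG^{-1/2})\ge0.$$

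Let $s_f\le e^{O(\Lambda)}$ be the top eigenvalue of $G^{-1/2}V_fG^{-1/2}$. Put $s_0=4C_1\Lambda$, with $C_1\ge1$ the universal constant below. Sort the current indices by $s_f$ into the bin $[0,s_0]$ and $O(\Lambda)$ dyadic bins above it. Keep the most populated bin, and stop if it is $[0,s_0]$.

Otherwise the bin is $(s,2s]$ with $s\ge s_0$. For this round, use linear coordinates in which $G=I$. Since $G$ dominates the original identity, we have $V_f\preceq S_f\preceq2I+V_f$. Let $u_f$ be a unit top eigenvector of $V_f$.

Under $q_f$, the Gaussian variable $u_f^\top Z$ has second moment at least $s$. So the event $|u_f^\top Z|\ge\sqrt s/4$ has probability at least $1/2$. By Eq. (7), it has probability at least $e^{-2\Lambda-2}$ when $Z$ is instead drawn from $q_{f'}$, with $f,f'$ independent and uniform on the bin.

Fix an $f'$ for which this bound holds. For a fraction $e^{-O(\Lambda)}$ of the bin, the event then has $q_{f'}$-probability at least $e^{-O(\Lambda)}$. For these $f$, the Gaussian tail bound gives $u_f^\top S_{f'}u_f\ge s/(C_1\Lambda)$, and hence

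$$u_f^\top V_{f'}u_f\ge s/(2C_1\Lambda).$$

Keep these indices and replace $G$ by $G+V_{f'}$.

Put $E=I-(I+V_{f'})^{-1}$, so that $E\succeq V_{f'}/(1+2s)$, and put $F=(V_f(I+V_f)^{-1})^{1/2}$. Then $0\preceq FEF\preceq I$, and the update multiplies $e^{\Pi_f}$ by

$$\det(I-FEF)\le1-\frac{s_f}{1+s_f}u_f^\top Eu_f\le1-\frac1{12C_1\Lambda}.$$

By Eq. (12), the process stops within $O(\Lambda^2)$ rounds. It retains a fraction $e^{-O(\Lambda^3)}$ of the indices.

*The final center.* Return to the coordinates of Eq. (12). Subadditivity of $\log\det(I+\cdot)$ gives $\log\det G=O(\Lambda^3)$. The stopping rule gives $\operatorname{tr}(G^{-1}V_f)\le(1+s_0)\Pi_f=O(\Lambda^2)$. Take $r=\mathcal N(0,G)$. Since $G\succeq I$,

$$2\,\mathrm{KL}(q_f\|r)\le\sum_i\big(\min(x_i,2)-1-\log x_i\big)+\operatorname{tr}(G^{-1}V_f)+\log\det G=O(\Lambda^3).\qquad\square$$

**The family of posteriors.** For bounded $K$, the source $X=Y$ with uniform labels has ratio at least $1/2$ by Eq. (3), which suffices. Assume from now on that $K$ is large.

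Let $n=\lfloor\sqrt{K/2}\rfloor$ and $\delta=\min\{1,\lambda\ell\}$. Identify $n^2$ of the labels with the grid $[n]^2$. Let $P$ be uniform on $\Omega=[n]^n$. For $f\in\Omega$, put $T=(i,f(i))$, where $i$ is an independent uniform index. Let $\eta_f$ be the law of a label that equals $T$ with probability $\delta$ and is otherwise uniform off the grid. Write $q_f=q_{\eta_f}$.

On a source made from these posteriors, $I(X;Y|V)=\delta I(X;T|V)$ for every representation $V$. If $T$ is uniform on the grid, Lemma A.1 applies.

First take $X=f\sim P$. The constant representation gives $J_\circ^\star\le\delta\log n\le\lambda\ell^2$. If the balanced version of this source has ratio at least $\ell$, we are done. Otherwise

$$I(f;Z)\le\ell(\ell^2+7). \tag{13}$$

Below, $\mathrm{poly}$ denotes $\ell^{C}$ for a universal $C$ that may change between occurrences. It never depends on the latent dimension or on the parameter $h$ introduced later.

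**Lemma A.3 (Cells with no preferred direction).** *Under Eq. (13), $\Omega$ can be partitioned into a set $A_0$ with $P(A_0)\le1/10$ and cells $A$ with $\log(1/P(A))\le K^{1/4}\mathrm{poly}$. Each cell has a Gaussian $r_A$ with $\mathrm{KL}(q_f\|r_A)\le\mathrm{poly}$ for all $f\in A$. In coordinates where $r_A=\mathcal N(0,I)$, both $\theta_f=\mu_f$ and $\theta_f=S_f-I$ satisfy, for every unit vector or unit symmetric matrix $e$ respectively,*

$$P\big(\langle\theta_f,e\rangle\ge K^{-1/16}\,\big|\,A\big)\le\exp(-K^{1/8}/8). \tag{14}$$

*Proof.* Let $\nu=\mathbb E_Pq_f$. By Markov's inequality, after discarding mass at most $1/20$ we have $\mathrm{KL}(q_f\|\nu)\le\mathrm{poly}$. While the remaining set has mass at least $1/20$, apply Lemma A.2 to it to obtain $A'$.

For nonempty $A\subseteq A'$, define

$$\operatorname{rad}(A)=\min_{r\text{ Gaussian}}\ \max_{f\in A}\mathrm{KL}(q_f\|r).$$

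The minimum is attained, because the sublevel sets in $r$ are compact. Remove as the next cell a set $A$ minimizing $\operatorname{rad}(A)+K^{-1/4}\log(1/P(A))$, and let $r_A$ be its center. Comparison with $A'$ gives the stated bounds on mass and radius.

Let $\epsilon=K^{-1/16}$, and suppose that $A''=\{f\in A:\langle\theta_f,e\rangle\ge\epsilon\}$ is nonempty. In the vector case, moving the center to $\mathcal N(\epsilon e,I)$ lowers each KL on $A''$ by at least $\epsilon^2/2$. In the matrix case, moving it to $\mathcal N(0,(I-\epsilon e/2)^{-1})$ changes each KL by

$$-\tfrac\epsilon4\langle S_f,e\rangle-\tfrac12\log\det(I-\tfrac\epsilon2e)\le-\tfrac\epsilon4\langle S_f-I,e\rangle+\tfrac{\epsilon^2}8\le-\tfrac{\epsilon^2}8.$$

Thus $\operatorname{rad}(A'')\le\operatorname{rad}(A)-\epsilon^2/8$. Minimality of $A$ gives Eq. (14). □

**Clusters.** Let $B$ be an $n\times h$ array of independent uniform elements of $[n]$. Given $B$, form $g\in\Omega$ by choosing one entry uniformly and independently from each row. Then $g\sim P$.

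For a part $A$ of the partition, pass $g$ through Marton's coupling to obtain $f\sim P(\cdot|A)$, and draw $Z\sim q_f$. Thus $B-g-f-Z$ is a Markov chain.

**Lemma A.4 (The code misses the cluster).** *There is a universal $C_2$ such that, for $h=\lceil\ell^{C_2}\rceil$ and large $K$, every cell $A$ satisfies $\mathbb E\,\mathrm{KL}(P_{Z|B}\|r_A)\le1$.*

*Proof.* Use coordinates with $r_A=\mathcal N(0,I)$. The bound $\mathrm{KL}(q_f\|r_A)\le\mathrm{poly}$ and the Gaussian KL formula imply

$$\|\mu_f\|,\ \|\Sigma_f-I\|,\ \|S_f-I\|\le\mathrm{poly},\qquad\Sigma_f\succeq e^{-\mathrm{poly}}I. \tag{15}$$

*Step 1: two members of a cluster are nearly orthogonal.* Let $\theta$ be either quantity in Lemma A.3, and put $k=16h$. Define

$$\mathcal K(g,g')=\big\langle\mathbb E[\theta_f^{\otimes k}|g],\ \mathbb E[\theta_{f'}^{\otimes k}|g']\big\rangle.$$

This is a positive semidefinite kernel on $L^2(P)$, with trace at most $\mathrm{poly}^k$. By Jensen's inequality, its squared Hilbert–Schmidt norm is at most $\mathbb E\langle\theta_f,\theta_{f'}\rangle^{2k}$ for independent $f,f'\sim P(\cdot|A)$. By Eqs. (14)–(15), this is at most

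$$\mathrm{poly}^{2k}\big(K^{-k/8}+2e^{-K^{1/8}/8}\big)\le(\mathrm{poly}\cdot K^{-1/16})^{2k}.$$

The last step holds for large $K$ because $k$ is polylogarithmic.

Now draw $(g,f)$ and $(g',f')$ independently given $B$. Independently in each coordinate, $g'$ copies $g$ with probability $1/h$ and is otherwise a fresh uniform symbol. This noise operator has eigenvalue $h^{-j}$ on the degree-$j$ part of $L^2(P)$ (O'Donnell, 2014, Ch. 8). Hence, for an orthonormal product basis $\{\chi\}$,

$$\mathbb E\langle\theta_f,\theta_{f'}\rangle^k=\sum_\chi h^{-\deg\chi}\langle\chi,\mathcal K\chi\rangle.$$

At most $K^h$ basis functions have degree at most $h$. Use Cauchy–Schwarz for these and the trace bound for the others:

$$\mathbb E\langle\theta_f,\theta_{f'}\rangle^k\le K^{h/2}(\mathrm{poly}\cdot K^{-1/16})^k+h^{-h}\mathrm{poly}^k\le(\mathrm{poly}\cdot h^{-1/16})^k.$$

Since $k$ is even, Markov's inequality gives

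$$\mathbb P\big(|\langle\theta_f,\theta_{f'}\rangle|>\mathrm{poly}\cdot h^{-1/16}\big)\le e^{-k}. \tag{16}$$

*Step 2: this remains true after observing the code.* For $s\in[0,1]$, put $\Sigma_{f,s}=I+s(\Sigma_f-I)$ and draw $Z_s\sim q_{f,s}=\mathcal N(s\mu_f,\Sigma_{f,s})$. By convexity in $s$, we have $\mathrm{KL}(q_{f,s}\|r_A)\le\mathrm{poly}$. Hence $I(f;Z_s|B)\le\mathrm{poly}$.

Draw $f,f'$ independently from the posterior given $(B,Z_s)$. Their joint law has divergence at most $2I(f;Z_s|B)$ from the law in Eq. (16). By Eq. (7), the event in Eq. (16) now has probability at most $\mathrm{poly}/h$. Therefore

$$\mathbb E|\langle\theta_f,\theta_{f'}\rangle|\le\mathrm{poly}\cdot h^{-1/16}.$$

For this pair,

$$\mathbb E\|\mathbb E[\theta_f|B,Z_s]\|^2=\mathbb E\langle\theta_f,\theta_{f'}\rangle,\qquad \mathbb E\|\mathbb E[\mu_f\mu_f^\top|B,Z_s]\|^2=\mathbb E\langle\mu_f,\mu_{f'}\rangle^2.$$

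Put $v_s=\mathbb E[\mu_f|B,Z_s]$ and $M_s=\mathbb E[\Sigma_f-I|B,Z_s]$. Since $\Sigma_f=S_f-\mu_f\mu_f^\top$, we conclude that

$$\mathbb E\|v_s\|^2+\mathbb E\|M_s\|^2\le\mathrm{poly}\cdot h^{-1/16}. \tag{17}$$

*Step 3: Gaussian interpolation.* Let $p_s$ be the density of $Z_s$ given $B$, and put $\varphi_s=\log(p_s/r_A)$. The mixture $p_s$ is finite and nonsingular, so $\varphi_s$ and its derivatives grow at most polynomially. We may therefore differentiate under the integral and integrate by parts:

$$\frac{d}{ds}\mathbb E\,\mathrm{KL}(p_s\|r_A)=\mathbb E\Big[\langle v_s,\nabla\varphi_s(Z_s)\rangle+\tfrac12\langle M_s,\nabla^2\varphi_s(Z_s)\rangle\Big]. \tag{18}$$

Write $Z_s=s\mu_f+\Sigma_{f,s}^{1/2}N$ with $N$ standard Gaussian, and put

$$u=\nabla\log(q_{f,s}/r_A)(Z_s)=s\mu_f+(\Sigma_{f,s}^{1/2}-\Sigma_{f,s}^{-1/2})N.$$

Differentiating the mixture gives

$$\nabla\varphi_s(Z_s)=\mathbb E[u|B,Z_s],\qquad\nabla^2\varphi_s(Z_s)=\mathbb E[I-\Sigma_{f,s}^{-1}|B,Z_s]+\operatorname{Cov}(u|B,Z_s).$$

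By Eq. (15), $\Sigma_{f,s}\succeq y_sI$, where $y_s=1-s+se^{-\mathrm{poly}}$. Hence $\|I-\Sigma_{f,s}^{-1}\|$ and $\mathbb E[\|u\|^2|f]$ are at most $\mathrm{poly}/y_s$. Since $u$ is Gaussian given $f$, we also have $\mathbb E\|u\|^4\le(\mathrm{poly}/y_s)^2$.

Both derivatives of $\varphi_s$ thus have $L^2$ norm at most $\mathrm{poly}/y_s$. Moreover $\int_0^1ds/y_s\le\mathrm{poly}$ and $p_0=r_A$. Integrating Eq. (18), with Cauchy–Schwarz and Eq. (17), gives

$$\mathbb E\,\mathrm{KL}(p_1\|r_A)\le\mathrm{poly}\cdot h^{-1/32}.$$

This is at most $1$ when $C_2$ is large enough. □

**The hard source.** Choose a part $W$ of the partition, possibly $A_0$, with probability equal to its mass and independently of $(B,g)$. Generate $f$ from $g$ with the coupling for that part.

Then $f\sim P$, so $T$ is uniform on the grid. Marton's inequality gives $\mathbb P(f(i)\ne g(i))\le K^{-1/8}\mathrm{poly}$. Here $A_0$ contributes at most $n^{-1/2}$, because $x\sqrt{\log(1/x)}\le1$ on $(0,1]$. Given $(B,i)$, the symbol $g(i)$ takes at most $h$ values. By Fano's inequality,

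$$H(f(i)|B,i)\le\log h+\log2+o(1)=O(\log\ell). \tag{19}$$

We next reduce the number of clusters. Attach to each value $b$ of $B$ three objects:

- the law of $T$ given $B=b$;
- the entropy $H(f(i)|B=b,i)$;
- the sum $\sum_{A\ne A_0}P(A)\,\mathrm{KL}(P_{Z|B=b,W=A}\|r_A)$.

Together these have $n^2+1$ free coordinates. By Carathéodory's theorem, some law on at most $n^2+2\le K$ values of $b$ has the same averages. Give $B$ this law, keeping all conditional laws given $B$.

Now $H(B)\le\ell$. The variable $T$ is still uniform, Eq. (19) still holds, and $W$ is still independent of $B$. By Lemma A.4,

$$I(B;Z)\le I(B;Z|W)\le1+P(A_0)H(B)\le1+\ell/10.$$

Take $X=(B,f)$, with posterior $\eta_f$. Since $I(X;T|B)=H(f(i)|B,i)$, the representation $B$ shows that

$$J_\circ^\star\le\lambda\ell+O(\delta\log\ell).$$

For the declared encoder and large $K$,

$$I(X;T|Z)\ge I(B;T)-I(B;Z)\ge\log n-O(\log\ell)-\ell/10\ge\ell/4.$$

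Hence $J_\circ(Z)\ge\delta\ell/4$. Lemma A.1 gives a balanced source with

$$\frac{J(Z)}{J^\star+\lambda}\gtrsim\frac1{\lambda/\delta+1/\Gamma}\gtrsim\min\{1/\lambda,\Gamma\},$$

since $\lambda/\delta=\max\{\lambda,1/\ell\}$. □

#### A.2.4 The fitted Gaussian comparator

For any $(X,U)$, the strong functional representation lemma (Li & El Gamal, 2018) gives a seed $S$ independent of $X$ such that $U$ is a function of $(X,S)$ and, in bits,

$$H(U|S)\le I(X;U)+\log_2(I(X;U)+1)+4.$$

In nats this is at most $3I(X;U)+3$. Take $S$ independent of $(X,Y)$, so that $I(X;Y|U,S)\le I(X;Y|U)$. Some value of the seed then gives a deterministic code $V$ with $J(V)\le3(J(U)+\lambda)$.

On a finite source, place the values of $V$ far apart on a line and add standard Gaussian noise. The objective tends to $J(V)$ as the spacing grows.

### A.3 RELATED WORK

**Information bottlenecks.** Chechik et al. (2005) solve IB in closed form for jointly Gaussian sources. Harremoës & Tishby (2007) and Armstrong (2026) reduce general IB problems to a sufficient statistic, leaving the channel on that statistic to be optimized. Tavakoli & Bose (2026) freeze a learned posterior and fit a compressor for each weight. Theorem 2.2 gives a guarantee for a compressor that is not fitted at all. The notion of declared geometry and the conditional-expectation limit are due to Anonymous (2027). We know of no earlier matching bounds that compare source-independent Gaussian encoders with the IB optimum of each source.

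**Universal quantization and clustering.** For squared error, dithered quantization is universally near-optimal, with an additive rate loss per coordinate (Zamir & Feder, 1992). For log-loss, Bhatt et al. (2021) and Adler et al. (2022) give extremal bounds in terms of alphabet and codebook sizes. Chaudhuri & McGregor (2008) use Hellinger distance to approximate KL clustering within a factor logarithmic in the number of points. Cicalese et al. (2019) obtain a factor $O(\log^2\min\{K,M\})$ for entropy impurity with $M$ clusters. These clustering algorithms see the data and constrain the number of codewords rather than the mutual information.

**Techniques.** The square root is the classical variance-stabilizing transform (Anscombe, 1948). Comparing KL with Hellinger distance directly loses a full logarithm, and Eq. (10) is the step that improves on this. The translation argument in Theorem 2.1 is related to the shift-invariance obstruction to sketching divergences (Guha et al., 2008). The choice of noise level in Theorem 2.2 and the partition in Lemma A.3 follow the spirit of entropy-efficient measure decompositions (Eldan, 2020; El Alaoui & Montanari, 2022). The affinity bound that opens Lemma A.2 is known (Kolchinsky & Tracey, 2017), and Gaussian interpolation is standard.
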